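# Sharp Rates for Approximate Weisfeiler–Leman Equivalence

Claude

*Autonomous unpublished manuscript*

## Abstract

Message-passing neural networks (MPNNs), the Weisfeiler–Leman (WL) test, tree homomorphism counts and fractional isomorphism induce the same equivalence relation on graphs. Their approximate versions are known to induce the same topology, but the proofs use compactness and give no rates. In this work, we make the correspondence quantitative, uniformly in the number of vertices. We show that $\Theta(\varepsilon^{-2/3})$ rounds of message passing are necessary and sufficient to separate all graphs at tree distance above $\varepsilon$. We also show that the largest tree distance between graphs at WL distance at most $\eta$ is $\Theta\big((\log\log\frac1\eta/\log\frac1\eta)^{3/2}\big)$. Further, we prove a counting lemma and an inverse counting lemma for trees with explicit rates, answering a question of Böker. Finally, we prove that every such inverse lemma needs trees of size exponential in a power of $1/\varepsilon$.

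## 1 Introduction

A graph representation should keep similar graphs together and dissimilar graphs apart. Consider two large social networks that differ in a handful of friendships. An isomorphism test separates them just as firmly as it separates two unrelated networks, although a predictor should treat them almost identically. To describe what an architecture can learn, we therefore need to know which graphs it maps to *nearby* points.

For MPNNs, the exact theory is complete. Two graphs of equal order are indistinguishable by MPNNs if and only if the WL test fails to separate them [15, 23]. This happens precisely when they have the same tree homomorphism counts [8, 9], and precisely when their adjacency matrices satisfy $AS=SB$ for a doubly stochastic $S$ [21]. Böker [2] relaxed the last condition to the *tree distance*, the smallest normalized size of $AS-SB$. He proved that it is small if and only if tree densities are close. Böker, Levie, Huang, Villar and Morris [3] extended this equivalence to MPNN outputs and to a recursively defined Wasserstein distance between WL colors.

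However, these are $\varepsilon$–$\delta$ statements obtained from compactness. Given two graphs at tree distance $\varepsilon$, they do not tell us how deep a separating network must be, how large its output gap can be, or which trees must be counted. Böker [2] left quantitative versions of his counting lemmas open. In our work, we supply these rates and determine the optimal depth and precision.

**Contributions** We (i) bound the tree distance by the output gap of $L$-layer MPNNs, up to an additive $O(L^{-3/2})$; (ii) show that the depth and precision in this bound are optimal; (iii) determine, up to constants, the largest tree distance compatible with a given WL distance; (iv) prove quantitative counting and inverse counting lemmas for trees; and (v) show that exponentially large trees are unavoidable.

## 2 Related Work

Our work draws on two areas: metrics for graph learning and dense graph limits.

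**Metrics for Message Passing** Recursive Wasserstein distances appear as bisimulation metrics for Markov decision processes, where they bound differences of values [10]. Their graph analogues bound differences of MPNN outputs [3, 6, 7] and yield generalization bounds [16, 22]. The converse direction is harder. Bi-Lipschitz embeddings exist for graphs of bounded order [19], with constants that may depend on that order. For unbounded order, the converses in [3, 16] are qualitative. To our knowledge, no explicit size-independent rate for the tree distance was known. Exact separation by WL can require a number of rounds linear in the order [13], so size-independent bounds must allow some error.

**Counting Lemmas and Regularity** For the cut distance, Borgs et al. [4] proved a quantitative inverse counting lemma. In the form given in [14], agreement within $2^{-k^2}$ of all densities of $k$-vertex graphs forces cut distance at most $50/\sqrt{\log k}$. That proof samples induced subgraphs, whose law is not determined by trees. The results of [2, 3] instead rest on the theory of fractional isomorphism of graphons [12].

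Our upper bound combines two classical devices. The first is to discretize leading singular vectors, as in spectral forms of the weak regularity lemma [11, 20]. The second is to average nested projections into an almost commuting operator, as in the construction of quasicentral approximate units [1]. Our lower bounds use imaginary Riesz products [18], bent functions [17], and a sign twist in the spirit of [5].

## 3 Technical Approach

In this section, we define the distances under comparison. We then state our upper bounds, followed by the limits on how far they can be improved.

### 3.1 Preliminaries

A *graphon* is a symmetric measurable function $U:[0,1]^2\to[0,1]$. Finite graphs, with or without edge weights, are identified with step graphons. The operator $T_Uf(x)=\int U(x,y)f(y)\,dy$ is self-adjoint and satisfies
$$\|T_U\|_{\rm HS}\le1,\qquad \|T_Uf\|_\infty\le\|f\|_1 .$$
We write $\|\cdot\|$ for the operator norm on $L^2$, and $c,C$ for positive absolute constants.

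A *Markov operator* is a positivity-preserving operator $S$ with $S1=S^*1=1$. Equivalently, it is a coupling of two uniform points $x,y\in[0,1]$, through $\langle f,Sg\rangle=\mathbb E_S[f(x)g(y)]$.

**Definition 1 (Tree distance [2]).** For graphons $U,V$, let $R_S=T_US-ST_V$. With infima over Markov operators,
$$\delta^T_\square(U,V)=\inf_S\sup_{f,g:[0,1]\to[0,1]}|\langle f,R_Sg\rangle|,\qquad \delta^T_2(U,V)=\inf_S\|R_S\|.$$

We have $\delta^T_\square\le\delta^T_2\le1$. We prove upper bounds for $\delta_2^T$ and lower bounds for $\delta_\square^T$, so both kinds apply to both distances.

**Definition 2 (WL distance [3]).** Let $\mathbb M_0$ be a single point, and let $\mathbb M_{h+1}$ be the space of measures of mass at most one on $\mathbb M_h$. The color $i^U_0(x)$ is constant, and $i^U_{h+1}(x)$ is the image of the measure $U(x,y)\,dy$ under $i_h^U$. Set $d_0=0$ and
$$d_{h+1}(\alpha,\beta)=\sup_{\gamma\in\mathrm{Lip}_h}\int\gamma\,d(\alpha-\beta),\tag{1}$$
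where $\mathrm{Lip}_h$ consists of the functions $\mathbb M_h\to[-1,1]$ that are 1-Lipschitz for $d_h$. Then
$$\delta^{\rm WL}_h=\inf_S\mathbb E_S\,d_h\big(i_h^U(x),i_h^V(y)\big),\qquad \delta^{\rm WL}_\infty=\inf_S\mathbb E_S\sup_{h\ge1}\tfrac1h\, d_h\big(i_h^U(x),i_h^V(y)\big).$$

Eq. (1) is the dual form of the unbalanced Wasserstein metric of [3], and $d_h\le1$ (see Appendix A). The equality $\delta^{\rm WL}_L=0$ means that $L$ rounds of WL do not separate $U$ and $V$.

**Definition 3 (MPNNs and their output gap).** An $L$-layer MPNN consists of maps $\varphi_t:\mathbb R^{w_t}\to[-1,1]^{w_{t+1}}$ for $0\le t\le L$, with $w_0=0$ and $w_{L+1}=1$. On $U$ it computes
$$z^U_{t+1}=T_U(\varphi_t\circ z^U_t)\quad(0\le t<L)$$
and outputs $\int\varphi_L(z^U_L(x))\,dx$. It is *$\Lambda$-Lipschitz* if every $\varphi_t$ is $\Lambda$-Lipschitz in the sup norms. We write $\Delta_L(U,V)$ for the supremum of the output gap over 1-Lipschitz $L$-layer MPNNs.

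This is the architecture of [3] with a linear readout. The following standard fact relates it to Definition 2.

**Lemma 1 (Output gaps and WL distance; cf. [3, 6]).** We have $\Delta_L\le\delta_L^{\rm WL}\le L\,\delta_\infty^{\rm WL}$. For $\Lambda\ge1$, the gap of a $\Lambda$-Lipschitz $L$-layer MPNN is at most $\Lambda^L\Delta_L$.

Finally, each rooted tree $F$ defines a function $f_F^U:[0,1]\to[0,1]$. A single vertex gives the constant $1$. Attaching a new root by an edge applies $T_U$, and gluing two trees at their roots multiplies their functions. The *homomorphism density* is $t(F,U)=\int f_F^U$, which does not depend on the root.

### 3.2 Theoretical Analysis

We first bound the tree distance by output gaps, then turn to tree densities, and close with lower bounds. Proofs are collected in Appendices A–C.

#### 3.2.1 Tree Distance Bounds

**Theorem 1 (Tree distance from message passing).** For all graphons $U,V$ and all $L\ge1$,
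$$\delta^T_2(U,V)\le 50\,L^{-3/2}+(2L)^{56L}\,\Delta_L(U,V).$$
Moreover, if $\delta_2^T(U,V)>50L^{-3/2}$, then some $(2L)^{50}$-Lipschitz $L$-layer MPNN of width at most $2L^5$ has output gap at least $L^{-6}$.

The exponent $3/2$ has two sources. Successive WL rounds make $T_U$ block tridiagonal, and the Hilbert–Schmidt bound forces a typical off-diagonal block to have norm $O(L^{-1/2})$. Aggregating vertices by their color in one round incurs the norm of one such block. Aggregating at a *random* round spreads this error over mutually orthogonal blocks, which gains a further factor of $L$. To tolerate a nonzero gap, we replace exact colors by a grid on polynomially many features.

#### 3.2.2 Counting Lemmas for Trees

**Theorem 2 (Counting lemma).** For every tree $F$ with $e(F)$ edges,
$$|t(F,U)-t(F,V)|\le4\,e(F)^2\,\delta_\square^T(U,V).$$

The network in Theorem 1 has polynomial layers. Expanding it into tree densities gives the converse.

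**Theorem 3 (Inverse counting lemma).** Let $k\ge16$. If $|t(F,U)-t(F,V)|\le2^{-k}$ for every tree $F$ with at most $k$ edges, then
$$\delta_2^T(U,V)\le C\Big(\frac{\log\log k}{\log k}\Big)^{3/2}.$$

#### 3.2.3 On the Limits of Depth, Precision and Tree Size

The factor $L^{O(L)}$ in Theorem 1 might look like an artifact of the proof. The next result shows that it is needed, as is the exponent $3/2$.

**Theorem 4 (Depth and precision lower bound).** For every $L\ge2$ there are simple graphs $U,V$ of equal order with
$$\delta^{\rm WL}_L(U,V)=0,\qquad \sup_{1\le h\le\infty}\delta^{\rm WL}_h(U,V)\le(2L)^{-(L-1)/2},\qquad \delta^T_\square(U,V)\ge c\,L^{-3/2}.$$

**Corollary 1 (Sharp rates).** The following hold for either tree distance $\delta^T$, over simple graphs or over graphons.

(a) The least $L$ such that $L$-layer MPNNs, or $L$ rounds of WL, separate every pair with $\delta^T>\varepsilon$ is $\Theta(\varepsilon^{-2/3})$ as $\varepsilon\to0$.

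(b) As $\eta\to0$,
$$\sup\{\delta^T(U,V):\delta_\infty^{\rm WL}(U,V)\le\eta\}=\Theta\Big(\Big(\frac{\log\log(1/\eta)}{\log(1/\eta)}\Big)^{3/2}\Big).$$

Polynomial depth does not translate into trees of polynomial size, even when densities are known exactly.

**Theorem 5 (Tree size lower bound).** For every $k\ge2$ there are simple graphs $U,V$ of equal order with $t(F,U)=t(F,V)$ for all trees with at most $k$ edges, and $\delta^T_\square(U,V)\ge c/(\log k)^2$.

**Summary** Detecting tree distance $\varepsilon$ requires (1) depth $\Theta(\varepsilon^{-2/3})$; (2) precision $\exp(-\Theta(\varepsilon^{-2/3}\log\frac1\varepsilon))$ in WL distance or in the outputs of 1-Lipschitz networks; and (3) trees of size between $\exp(\Omega(\varepsilon^{-1/2}))$ and $\exp(O(\varepsilon^{-2/3}\log\frac1\varepsilon))$.

## 4 Hard Instances

In this section, we build the graphs of Theorems 4 and 5. The construction has to answer two questions:

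1. How can a bounded kernel pass information along a chain of $n$ independent features, with every link of strength about $n^{-1/2}$?
2. How can each link double the size of the trees needed to cross it, while barely amplifying the errors of a coupling?

**A Common Template** Let $\Omega$ be a finite set with the uniform measure. Let $\psi:\Omega^2\to[-1,1]$ have mean zero in each argument when the other is fixed. On the vertex set $\Omega^n$, put $s=\lceil\sqrt n\rceil$ and
$$G(x,y)=\operatorname{Im}\prod_{j=1}^{n-1}\Big(1+\frac{\mathrm i\,\psi(x_j,y_{j+1})}{s}\Big).$$
This product, and each of its subproducts, has modulus at most $(1+1/n)^{n/2}<2$. Given mean-zero functions $\beta,g_\star:\Omega^n\to[-1,1]$ and $\theta\in\{-1,0,1\}$, define the weighted graph
$$\frac12+\frac1{16}\Big(G(x,y)+G(y,x)+\beta(x)+\beta(y)+\theta\,g_\star(x)g_\star(y)\Big).\tag{2}$$
Its weights lie in $(0,1)$.

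Expanding $G$ gives the terms $\pm s^{-|J|}\prod_{j\in J}\psi(x_j,y_{j+1})$ for sets $J$ of odd size, with a plus sign when $|J|=1$. Each term integrates to zero in any coordinate that it involves. Hence the degree function of (2) is $\frac12+\frac{\beta}{16}$. For the same reason, if $f$ has mean zero and depends on one coordinate, the operator $T$ of (2) satisfies
$$Tf(x)=\frac1{16s}\sum_{j=1}^{n-1}\mathbb E_y\big[(\psi(x_j,y_{j+1})+\psi(y_j,x_{j+1}))f(y)\big]+\frac\theta{16}\langle g_\star,f\rangle g_\star(x)+\text{const}.\tag{3}$$

**The Twisted Chain** Take $\Omega=\{\pm1\}$, $n=2L$, $\psi(u,v)=uv$ and $\theta=0$. The two graphs differ only in $\beta$:
$$\beta_U(x)=\tfrac13(2x_1+x_n),\qquad\beta_V(x)=\tfrac13(2x_1-x_n).$$
Degrees reveal the two ends of the chain. Their relative sign matters only once information from the two ends meets.

**The Squaring Chain** For $n\ge2$, choose an even $m$ with $4n\le N:=2^m<16n$. Take $\Omega=\{\pm1\}\times\mathbb F_2^m$ and write $x_j=(\sigma_j,u_j)$. Let $\chi_b(u)=(-1)^{b\cdot u}$ and $c_b=(-1)^{b_1b_2+b_3b_4+\dots+b_{m-1}b_m}$. The sum $\sum_bc_b\chi_b(u)$ factors over pairs of coordinates and equals $\pm\sqrt N$. Therefore
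$$\psi\big((\sigma,u),(\sigma',u')\big)=\frac{\sigma'}{2\sqrt N}\sum_{b\ne0}c_b\,\chi_b(u)\chi_b(u')$$
takes values in $[-1,1]$, and it has mean zero in each argument. Let $\beta$ map $u_1$ bijectively to $N$ equally spaced values from $-1$ to $1$. Let $g_\star=\chi_{b_\star}(u_n)$ for a fixed $b_\star\neq0$. The graph $U$ has $\theta=1$, and $V$ has $\theta=-1$. Each link delivers a character multiplied by a fresh sign, and cancelling that sign takes two branches of a tree.

**Simple Graphs** All weights above are rational. Replace each vertex by a class of $M$ vertices, where $M$ is even and clears the denominators. Join distinct classes $x,y$ by an $MU(x,y)$-regular bipartite graph, and put an $MU(x,x)$-regular graph inside class $x$. Do the same for $V$. The new operators agree with the old ones on functions constant on classes. Colors and tree densities are computed from such functions, and our tree distance lower bounds test $R_S$ only on such functions. It therefore suffices to analyze the weighted graphs.

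## 5 Conclusion

**Limitations** Our rates for depth and precision are sharp, but the exponent for tree size remains between $1/2$ and $2/3$. We do not know whether $e(F)^2$ in Theorem 2 can be replaced by $O(e(F))$. For the reverse bound, on WL distance in terms of tree distance, Remark 1 in Appendix B gives only a recursion, which we do not claim is sharp. As in [2, 3], aggregation is normalized by the order of the graph, so the results are informative mainly for dense graphs. Our separating networks depend on the pair of graphs, and we make no claim about finding them by training.

**Discussion** In this work, we attached rates to the equivalence between tree distance, message passing and tree densities. The depth needed to resolve graphs to accuracy $\varepsilon$ is sublinear in $1/\varepsilon$ and independent of their order. The cost lies in sensitivity: networks with 1-Lipschitz layers may give well-separated graphs an exponentially small output gap at every depth. Layers with Lipschitz constants polynomial in $1/\varepsilon$ are enough to restore a polynomial gap.

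## A Wasserstein Distances between Colors

For measures with masses $|\alpha|\ge|\beta|$, the metric of [3] is
$$d_{h+1}(\alpha,\beta)=|\alpha|-|\beta|+\inf_\pi\int d_h\,d\pi,$$
where $\pi$ has first marginal at most $\alpha$ and second marginal $\beta$. By induction, $d_h\le1$.

Adjoin a point $*$ at distance $1$ from all of $\mathbb M_h$, and place mass there to make $\alpha,\beta$ probability measures. A plan that moves mass both into and out of $*$ is improved by moving it directly. Thus the formula above is the 1-Wasserstein distance between the padded measures. Kantorovich–Rubinstein duality, normalized by $\gamma(*)=0$, gives (1).

*Proof of Lemma 1.* For a 1-Lipschitz network, let $\zeta_0$ be the trivial map and $\zeta_{t+1}(\alpha)=\int\varphi_t\circ\zeta_t\,d\alpha$. Then $z_t^U=\zeta_t\circ i_t^U$. If $\zeta_t$ is 1-Lipschitz, each coordinate of $\varphi_t\circ\zeta_t$ lies in $\mathrm{Lip}_t$, so $\zeta_{t+1}$ is 1-Lipschitz by (1). Integrating $\varphi_L\circ\zeta_L$ against a coupling gives $\Delta_L\le\delta_L^{\rm WL}$. The inequality $\delta^{\rm WL}_L\le L\delta^{\rm WL}_\infty$ is immediate.

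For a $\Lambda$-Lipschitz network, replace $\varphi_t(z)$ by $\Lambda^{-t}\varphi_t(\Lambda^{t-1}z)$ for $t\ge1$. The result is 1-Lipschitz, and its output is $\Lambda^{-L}$ times the original. ∎

## B Proofs of the Upper Bounds

### B.1 Two Operator Lemmas

Write $[T,P]=TP-PT$.

**Lemma 2 (Averaging over rounds).** Let $T$ be self-adjoint with $\|T\|_{\rm HS}\le1$. Let $P_0\le\dots\le P_m$ be orthogonal projections, $m\ge2$, with $\|(I-P_{h+1})TP_h\|\le\xi$ for all $h<m$. Then some convex combination $\bar P$ of the $P_h$ satisfies
$$\|[T,\bar P]\|\le2\Big(\frac2{m-1}\Big)^{3/2}+4\xi.$$

*Proof.* Put $Q_h=P_h-P_{h-1}$, and $B_h=Q_{h+1}TQ_h$ for $1\le h<m$. In the identity
$$(I-P_h)TP_h=B_h+(I-P_{h+1})TP_h+Q_{h+1}TP_{h-1},$$
the last two terms each have norm at most $\xi$.

The $B_h$ are distinct blocks of $T$, so $\sum_h\|B_h\|_{\rm HS}^2\le1$. Hence the set $H=\{h:\|B_h\|^2\le2/(m-1)\}$ has at least $(m-1)/2$ elements. The $B_h$ act on mutually orthogonal subspaces and have mutually orthogonal ranges, so
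$$\Big\|\sum_{h\in H}B_h\Big\|=\max_{h\in H}\|B_h\|.$$
Let $\bar P$ and $M$ be the averages over $h\in H$ of $P_h$ and of $(I-P_h)TP_h$, respectively. Then $\|M\|\le(2/(m-1))^{3/2}+2\xi$ and $[T,\bar P]=M-M^*$. ∎

**Lemma 3 (Matching two quotients).** Let $c^U,c^V$ be measurable maps from $[0,1]$ to a finite set $\mathcal C$, and let $P^U,P^V$ be the corresponding conditional expectations. Write $f^U=f\circ c^U$ and $f^V=f\circ c^V$. Suppose that for all $f,g:\mathcal C\to[-1,1]$,
$$\Big|\int f^U-\int f^V\Big|\le\rho,\qquad|\langle f^U,T_Ug^U\rangle-\langle f^V,T_Vg^V\rangle|\le\rho.$$
Then some Markov operator $\Gamma$ satisfies $\|P^UR_\Gamma P^V\|\le(3\rho)^{1/4}$.

*Proof.* The two cell distributions have total variation distance at most $\rho/2$. Couple them maximally, and then draw $x,y$ uniformly within their cells. The resulting $\Gamma$ satisfies
$$\|\Gamma g^V-g^U\|_1\le\rho,\qquad\|\Gamma^*f^U-f^V\|_1\le\rho.$$
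It follows that
$$|\langle f^U,R_\Gamma g^V\rangle|=|\langle T_Uf^U,\Gamma g^V\rangle-\langle\Gamma^*f^U,T_Vg^V\rangle|\le3\rho.$$
Thus $E=P^UR_\Gamma P^V$ satisfies $|\langle f,Eg\rangle|\le3\rho$ for all measurable $f,g:[0,1]\to[-1,1]$.

For cells $X,Y$, both $\langle1_X,T_U\Gamma1_Y\rangle$ and $\langle T_V\Gamma^*1_X,1_Y\rangle$ lie in $[0,|X||Y|]$. So $E$ has a step kernel with values in $[-1,1]$, and
$$\|E\|^4\le\operatorname{tr}(E^*E)^2=\iint E(x',y')\Big[\iint E(x,y')E(x,y)E(x',y)\,dx\,dy\Big]dx'dy'\le3\rho.\qquad∎$$

### B.2 A Polynomial Separating Network

The *weight* of a linear combination, of monomials or of tree densities, is the sum of the absolute values of its coefficients. All features $z_t$ lie in a cube $[-1,1]^{w_t}$. We therefore define layers on the cube, and extend them to $\mathbb R^{w_t}$ by clipping coordinates.

**Lemma 4 (Separating network).** Suppose $\delta_2^T(U,V)>50L^{-3/2}$, and let $D=(2L)^{50}$. Then some $D$-Lipschitz $L$-layer MPNN of width at most $2L^5$ has output gap greater than $L^{-6}$. On the cube, each coordinate of each of its layers is a polynomial of degree at most $D$ and weight at most $2^D$.

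*Proof.* Since $\delta_2^T\le1$, we have $L\ge4$. Set
$$m=L-1,\qquad\tau=L^{-2},\qquad w=2L^5,\qquad\kappa=\frac{\tau^3}{12w},\qquad q=\kappa^{-3}\tau^{-6}.$$
Then $q$ is an integer and $qw=2\cdot24^3L^{50}\le D$. We build features $z_0,\dots,z_m$ of dimension less than $w$, each a prefix of the next. One network computes them on both graphons.

*Step 1: grids.* When a scalar feature is created, we assign it a grid of spacing $\tau^3$, which is never changed. Consider the sum of its laws under $U$ and $V$. Averaging over shifts shows that some shift of the grid leaves mass at most $4\kappa$ within distance $\kappa\tau^3$ of the grid points. We use such a shift.

The grids divide the cube containing $z_h$ into finitely many cells. Let $P_h^U,P_h^V$ be the conditional expectations given the cell of $z_h^U,z_h^V$. Both sequences of projections are increasing.

*Step 2: polynomial approximation.* Let $f$ be constant on these cells, with $|f|\le1$. Define its Bernstein polynomial $p_f(z)=\mathbb Ef(Z)$. Here the $Z_i$ are independent, and $Z_i$ is the average of $q$ independent signs of mean $z_i$.

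The polynomial $p_f$ arises by identifying variables in a multilinear polynomial with at most $q(w-1)$ variables that is bounded by $1$ on the cube. The coefficients of that multilinear polynomial, and its partial derivatives on the cube, have absolute value at most $1$. Thus $|p_f|\le1$, its degree and Lipschitz constant are at most $q(w-1)\le D-1$, and its weight is at most $2^D$.

Suppose every coordinate of $z$ is farther than $\kappa\tau^3$ from its grid. By Chebyshev's inequality, $Z$ leaves the cell of $z$ with probability at most $w/(q\kappa^2\tau^6)=w\kappa$. The remaining points have total mass at most $4w\kappa$ under the two laws. Therefore
$$\|(p_f-f)\circ z_h^U\|_1+\|(p_f-f)\circ z_h^V\|_1\le4w\kappa+8w\kappa=\tau^3.\tag{4}$$

*Step 3: new features.* Given $z_h$ with $h<m$, let $f_1,\dots,f_r$ be orthonormal right singular vectors of $T_UP_h^U$ for the singular values above $\tau$. The Hilbert–Schmidt bound gives $r\le\tau^{-2}$. If $\lambda_i$ is the singular value and $v_i$ the unit left singular vector, then $f_i=\lambda_i^{-1}P_h^UT_Uv_i$. Hence $f_i$ is constant on cells and $\|\tau f_i\|_\infty\le1$. We regard it as a function on the cube, with value zero on cells that are null under $U$.

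Let $\varphi_h$ consist of the previous layer's map applied to the prefix $z_{h-1}$ (omitted when $h=0$), the polynomials $p_{\tau f_i}$, and the analogous polynomials for $V$. Then $z_{h+1}$ extends $z_h$ by at most $2L^4$ coordinates, so the dimension stays below $w$.

By (4), the new feature $T_U(p_{\tau f_i}\circ z_h^U)$ is uniformly within $\tau^3$ of $\tau T_Uf_i$. It also varies by at most $\tau^3$ on each new cell. Thus $\|(I-P_{h+1}^U)T_Uf_i\|_2\le2\tau^2$. On the orthogonal complement of the $f_i$, the operator $T_UP_h^U$ has norm at most $\tau$. Consequently,
$$\|(I-P^U_{h+1})T_UP^U_h\|\le\tau+2\tau^2\sqrt r\le3\tau,$$
and likewise for $V$. Lemma 2 gives convex combinations $\bar P^U,\bar P^V$ with
$$\|[T_U,\bar P^U]\|,\ \|[T_V,\bar P^V]\|\le2\Big(\frac2{L-2}\Big)^{3/2}+12L^{-2}\le22L^{-3/2}.\tag{5}$$

*Step 4: the final layer.* For $f,g$ constant on the cells of $z_m$ and bounded by $1$, consider the outputs
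$$\int p_f(z_m)\qquad\text{and}\qquad\int p_f(z_m)\cdot T\big(p_g(z_m)\big).$$
After appending the coordinate $T(p_g(z_m))$ in round $L$, both are computed by networks of the form stated in the lemma.

Suppose that all these networks have gap at most $L^{-6}=\tau^3$. By (4), Lemma 3 applies to the cells of $z_m$ with $\rho=3\tau^3$. It gives $\Gamma$ with $\|P_m^UR_\Gamma P_m^V\|\le2L^{-3/2}$. The operator $S=\bar P^U\Gamma\bar P^V$ is Markov, and
$$R_S=[T_U,\bar P^U]\,\Gamma\bar P^V+\bar P^UR_\Gamma\bar P^V+\bar P^U\Gamma\,[T_V,\bar P^V].$$
Since $\bar P^U=\bar P^UP_m^U$ and $\bar P^V=P_m^V\bar P^V$, the middle term has norm at most $2L^{-3/2}$. With (5), we get $\|R_S\|\le46L^{-3/2}$, a contradiction. ∎

*Proof of Theorem 1.* The second assertion is contained in Lemma 4. For the first, we may assume $\delta_2^T>50L^{-3/2}$. Lemmas 1 and 4 then give $(2L)^{50L}\Delta_L\ge L^{-6}$, so $(2L)^{56L}\Delta_L\ge1\ge\delta_2^T$. ∎

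*Proof of Theorem 3.* Suppose $\delta_2^T>50L^{-3/2}$, and take the network of Lemma 4. Each coordinate of $z_t$ is a linear combination of functions $f_F$, with the same coefficients for both graphons.

If the trees at one layer have at most $e$ edges and the weights are at most $2^b$ with $b\ge0$, then the next layer has bounds $De+1$ and $2^{D+Db}$. Starting from $e=b=0$, both $e$ and $b$ are at most $(2D)^t$ at layer $t$. The output is therefore a combination of densities of trees with at most $k_0=(2D)^{L+1}$ edges, of weight at most $2^{k_0}$.

If $k\ge2k_0$, the hypothesis bounds the gap by $2^{-k_0}\le L^{-6}$, a contradiction. Since $\log k_0=O(L\log 2L)$, for large $k$ we may take $L$ of order $\log k/\log\log k$. Bounded $k$ is covered by enlarging $C$. ∎

### B.3 The Counting Lemma

For a Markov operator $S$, let
$$\varepsilon_S=\sup\{|\langle f,R_Sg\rangle|:|f|,|g|\le1\}.$$
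Splitting $f,g$ into positive and negative parts gives $\inf_S\varepsilon_S\le4\delta_\square^T$. For $|f|,|g|\le1$, define the *defect*
$$A(f,g)=\|f-Sg\|_1+\|g-S^*f\|_1.$$

**Lemma 5 (Propagation of defects).** For functions bounded by $1$:

(a) $\mathbb E_S(f(x)-g(y))^2\le A(f,g)$.

(b) $A(T_Uf,T_Vg)\le A(f,g)+2\varepsilon_S$.

(c) $\sqrt{A(f_1f_2,g_1g_2)}\le\sqrt{A(f_1,g_1)}+\sqrt{A(f_2,g_2)}$.

*Proof.* The left side of (a) equals $\langle f,f-Sg\rangle+\langle g,g-S^*f\rangle$. Part (b) follows from
$$T_Uf-ST_Vg=T_U(f-Sg)+R_Sg,\qquad T_Vg-S^*T_Uf=T_V(g-S^*f)-R_S^*f.$$
For (c), evaluate the $f_i$ at $x$ and the $g_i$ at $y$ in
$$f_1f_2-g_1g_2=f_1(f_2-g_2)+f_2(f_1-g_1)-(f_1-g_1)(f_2-g_2).$$
Write $A_i=A(f_i,g_i)$. Conditioning on $x$, then using Cauchy–Schwarz and (a), gives
$$\|f_1f_2-S(g_1g_2)\|_1\le\|f_1-Sg_1\|_1+\|f_2-Sg_2\|_1+\sqrt{A_1A_2}.$$
Adding the symmetric inequality bounds the defect by $A_1+A_2+2\sqrt{A_1A_2}$. ∎

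*Proof of Theorem 2.* We have $A(1,1)=0$. By (b), (c) and induction on the rooted tree, $A(f_F^U,f_F^V)\le2e(F)^2\varepsilon_S$. Since $S$ and $S^*$ preserve integrals, each of the two terms in this defect is at least $|t(F,U)-t(F,V)|$. Now take the infimum over $S$. ∎

**Remark 1 (From tree distance to WL distance).** Put $e_h=\mathbb E_Sd_h(i^U_h(x),i^V_h(y))$. Let $N_h(r)$ be the least size of an $r$-net of $\mathrm{Lip}_h$ in the sup norm, which is finite because $\mathbb M_h$ is compact. For $\gamma\in\mathrm{Lip}_h$, we have $A(\gamma\circ i_h^U,\gamma\circ i_h^V)\le2e_h$. Applying (b) and (a) to each element of the net, and using (1), gives
$$e_0=0,\qquad e_{h+1}\le2r+N_h(r)\sqrt{2e_h+2\varepsilon_S}\quad\text{for every }r>0.$$
Together with $\delta_\infty^{\rm WL}\le1/H+\sum_{h<H}e_h$ for every $H\ge1$, this bounds the WL distance in terms of the tree distance.

## C Proofs of the Lower Bounds

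Fix any Markov operator $S$ and write $\varepsilon=\varepsilon_S$. Since $\inf_S\varepsilon_S\le4\delta_\square^T$, it suffices to bound $\varepsilon$ from below. Lemma 5 gives
$$\mathbb E_S\big(T_U1(x)-T_V1(y)\big)^2\le2\varepsilon.\tag{6}$$
For mean-zero $f,g$, the constants in (3) do not affect $\langle f,R_Sg\rangle=\langle T_Uf,Sg\rangle-\langle f,ST_Vg\rangle$.

### C.1 The Twisted Chain

*Proof of Theorem 4. Step 1: tree distance.* Let $r_j(x)=x_j$, with $r_0=r_{n+1}=0$. Put $S_{i,j}=\langle r_i,Sr_j\rangle$ and $a=1/(16s)$. By (3), both operators map $r_j$ to $a(r_{j-1}+r_{j+1})$ plus a constant. Hence, for $1\le i,j\le n$,
$$\langle r_i,R_Sr_j\rangle=a\,(S_{i-1,j}+S_{i+1,j}-S_{i,j-1}-S_{i,j+1}).$$
With $q_j=2S_{j,j}-S_{j-1,j+1}-S_{j+1,j-1}$, this gives
$$\langle r_j,R_Sr_{j+1}\rangle-\langle r_{j+1},R_Sr_j\rangle=a\,(q_{j+1}-q_j).$$
Since $q_1=2S_{1,1}$ and $q_n=2S_{n,n}$, summing over $j<n$ yields $S_{1,1}-S_{n,n}\le16sn\varepsilon$.

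If $(x_1,x_n)\ne(y_1,-y_n)$, the degree of $x$ in $U$ and the degree of $y$ in $V$ differ by at least $1/24$. By (6), this event has probability $p\le1152\varepsilon$. We have $S_{1,1}\ge1-2p$ and $S_{n,n}\le-1+2p$. Therefore $2\le(16sn+4608)\varepsilon$, and $\delta_\square^T\ge cL^{-3/2}$.

*Step 2: influence of one coordinate.* Let $x^{(j)}$ be $x$ with coordinate $j$ flipped. Define
$$\omega_h(j)=\max_xd_h\big(i_h^U(x),i_h^U(x^{(j)})\big),\qquad\ell(j)=\min(j-1,n-j).$$
Fix $1<j<n$ and $f=\gamma\circ i_h^U$ with $\gamma\in\mathrm{Lip}_h$. The difference $G(x,y)-G(x^{(j)},y)$ is bounded by $4/s$ and changes sign when $y_{j+1}$ is flipped. Its integral against $f$ is therefore at most $(2/s)\,\omega_h(j+1)$ in absolute value. The same argument bounds the contribution of $G(y,x)-G(y,x^{(j)})$ by $(2/s)\,\omega_h(j-1)$. The term $\beta_U(x)$ is unchanged by the flip. By (1),
$$\omega_{h+1}(j)\le\frac{\omega_h(j-1)+\omega_h(j+1)}{8s}.$$
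Since $\omega_0=0$ and $\omega_h\le1$, induction on $h$ gives
$$\omega_h(j)\le s^{-\ell(j)}\ \text{ for all }h,\qquad\omega_h(j)=0\ \text{ for }h\le\ell(j).\tag{7}$$

*Step 3: WL distance.* Relabel $V$ by flipping coordinates $L+1,\dots,n$, and call the result $V'$. This turns $\beta_V$ into $\beta_U$ and changes the sign of only the middle link. Thus
$$U(x,y)-V'(x,y)=\tfrac1{16}\big(G(x,y)-G(x,y^{(L+1)})+G(y,x)-G(y^{(L)},x)\big).$$
Let $e_h=\max_xd_h(i_h^U(x),i_h^{V'}(x))$. For $\gamma\in\mathrm{Lip}_h$, put $f=\gamma\circ i^U_h$ and $f'=\gamma\circ i_h^{V'}$, and write
$$T_Uf-T_{V'}f'=(T_U-T_{V'})f+T_{V'}(f-f').$$
In the first term, move each flip onto $f$ by a change of variables and use $|G|\le2$. In the second, use that degrees are at most $9/16$. This gives
$$e_{h+1}\le\tfrac18\big(\omega_h(L)+\omega_h(L+1)\big)+\tfrac9{16}e_h.$$
We have $e_0=0$ and $\ell(L)=\ell(L+1)=L-1$. By (7), $e_L=0$, and $e_h\le s^{-(L-1)}\le(2L)^{-(L-1)/2}$ for all $h$. The diagonal coupling of $U$ and $V'$ proves both WL bounds, including the case $h=\infty$. ∎

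*Proof of Corollary 1.* Part (a) follows from Theorems 1 and 4 with Lemma 1.

For (b), Theorem 1 and Lemma 1 give $\delta_2^T\le50L^{-3/2}+L(2L)^{56L}\eta$. Take $L=\lfloor c\log(1/\eta)/\log\log(1/\eta)\rfloor$ with $c$ small. For small $\eta$, the second term is then at most $L^{-3/2}$. For the lower bound, apply Theorem 4 with the least $L$ such that $(2L)^{-(L-1)/2}\le\eta$. This $L$ is $O(\log(1/\eta)/\log\log(1/\eta))$. ∎

### C.2 The Squaring Chain

*Proof of Theorem 5.* Take $n=\lceil\log_2(k+2)\rceil$.

*Step 1: tree distance.* Let $p_j$ be the probability under $S$ that $u_j(x)\ne u_j(y)$. Different values of $u_1$ give degrees at least $1/(8N)$ apart, so $p_1\le128N^2\varepsilon$ by (6).

Fix $j<n$. For $b\ne0$, let $f_b=\chi_b(u_j)$ and $g_b=\sigma_{j+1}\chi_b(u_{j+1})$. Put $a=1/(32s\sqrt N)$. By (3), both operators map $f_b$ to $ac_bg_b$ and $g_b$ to $ac_bf_b$, up to constants. Hence
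$$|\langle f_b,Sf_b\rangle-\langle g_b,Sg_b\rangle|=|\langle g_b,R_Sf_b\rangle|/a\le\varepsilon/a.$$
For $v\in\mathbb F_2^m$ and $\sigma\in\{\pm1\}$,
$$\sum_{b\ne0}(1-\chi_b(v))=N\,\mathbf 1\{v\ne0\},\qquad\sum_{b\ne0}(1-\sigma\chi_b(v))\ge(N-2)\,\mathbf 1\{v\ne0\}.$$
Taking expectations under $S$, we obtain
$$(N-2)\,p_{j+1}\le\sum_{b\ne0}\big(1-\langle g_b,Sg_b\rangle\big)\le\sum_{b\ne0}\big(1-\langle f_b,Sf_b\rangle\big)+\frac{N\varepsilon}a=Np_j+\frac{N\varepsilon}a.$$
Since $N\ge4n$, we have $(1-2/N)^{-n}\le2$, and so $p_n\le2(p_1+n\varepsilon/a)$.

At the end of the chain, (3) gives $T_Ug_\star=g_\star/16$ and $T_Vg_\star=-g_\star/16$, up to constants. Thus
$$\varepsilon\ge\langle g_\star,R_Sg_\star\rangle=\tfrac18\langle g_\star,Sg_\star\rangle\ge\tfrac18(1-2p_n).$$
Combining these bounds gives $1\le(8+512N^2+128ns\sqrt N)\,\varepsilon\le Cn^2\varepsilon$. Therefore $\delta_\square^T\ge c/(\log k)^2$.

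*Step 2: tree densities.* The density $t(F,U)$ is the average, over maps $V(F)\to\Omega^n$, of the product of the edge weights. Expand each summand of (2) into multiples of $\chi(x)\chi'(y)$, where $\chi,\chi'$ are characters of $\Omega^n$, and choose one term for each edge of $F$. Every half-edge then carries a character of $\Omega$ at each *level* $j\in\{1,\dots,n\}$. A choice contributes only if, at every vertex and level, the characters on the incident half-edges multiply to $1$.

Call a character *even* if it is $\chi_b(u)$ with $b\ne0$, and *odd* if it contains the factor $\sigma$. Every nontrivial character is of one of these kinds. Call an edge *terminal* if it uses the term $\theta g_\star(x)g_\star(y)$. Since $\beta$ involves only level $1$, the form of $\psi$ gives two rules for $j\ge2$:

- If a half-edge is odd at level $j$, the opposite half-edge is even at level $j-1$.
- If a half-edge is even at level $j$, then either the opposite half-edge is odd at level $j+1$, or the edge is terminal and the opposite half-edge is even at level $j=n$.

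Choices without a terminal edge contribute equally to $U$ and $V$. Consider a contributing choice with a terminal edge, and root $F$ at that edge. Say that a vertex *has rank $j$* if its half-edge toward the root is even at level $j$ or odd at level $j+1$. A vertex may have several ranks.

We claim that the subtree of a vertex $v$ of rank $j$ has at least $2^{j-1}$ vertices. We use induction on the size of the subtree, for all $j$ at once. The case $j=1$ is trivial, so let $j\ge2$.

- Suppose the half-edge of $v$ toward the root is odd at level $j+1$. Then some half-edge from $v$ to a child is also odd at that level. That child has rank $j$.
- Suppose it is even at level $j$, and some half-edge from $v$ to a child is even at level $j$. That child again has rank $j$.
- Otherwise, it is even at level $j$ and must be cancelled by odd characters alone. This takes at least two of them, so two children have rank $j-1$.

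The claim follows in each case. Both endpoints of the terminal edge have rank $n$, so $F$ has at least $2^n\ge k+2$ vertices. Hence all trees with at most $k$ edges have equal densities in $U$ and $V$. ∎
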